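# A Short Proof of Existence without Convexity for Linear Control Problems with Singular Components

Claude

*Autonomous unpublished manuscript*

This note gives an elementary proof of the existence theorem of E. J. Balder (*J. Math. Anal. Appl.* **101** (1984), 527–539) for controlled linear Volterra equations with singular components, under his closedness and uniform integrability hypotheses. The multidimensional Fatou lemma behind the theorem is proved, on the unit interval, by maximizing the norm of a finite list of moments. Lyapunov's theorem, Young measures and weak compactness in $L_1$ are not used. Two examples show that the printed statement has to be amended, and the amended statement is the one proved: the singular inequality at the initial time can fail without a further sign condition on the kernel, and the singular state of the limit control may take the value $-\infty$.

## 1. INTRODUCTION

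Let $T=[0,1]$, with Lebesgue $\sigma$-algebra $\mathscr T$ and Lebesgue measure $\mu$. A set $D$ of functions on $T$ is *decomposable* if $1_Ag+1_{T\setminus A}h\in D$ for all $g,h\in D$ and $A\in\mathscr T$. Our argument rests on the following statement.

**PATCHING LEMMA.** *Let $D\subset\mathscr L_1(T;\mathbb R^d)$ be a decomposable set of nonnegative functions, and let $z$ lie in the closure of $\{\int h:h\in D\}$. Then some sequence $\{h_j\}\subset D$ converges a.e. to a finite limit and satisfies $\int h_j\to z$.*

Applied to such a sequence, the scalar convergence theorems yield Fatou's lemma in several dimensions, in the form given by Balder [5].

**FATOU LEMMA.** *Let $\{f_k\}\subset\mathscr L_1(T;\mathbb R^d)$. If $\{f_k^-\}$ is uniformly integrable and $\lim_k\int f_k$ exists in $\mathbb R^d$, then there is an integrable $f_*$ such that $f_*(t)$ is a limit point of $\{f_k(t)\}$ for a.e. $t$ and $\int f_*\le\lim_k\int f_k$.*

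Both lemmas are proved in Section 2. They lead to the main result of Balder [6, Theorem 2.2], with the two amendments mentioned above. That result continues the work of Neustadt [15], Olech [16] and Cesari [9] on existence without convexity, and it allows singular components in the sense of McShane [14]. The proof in [6] imports the Fatou lemma from [5] and the resolvent theory of integral equations from Warga [20].

The Fatou lemma goes back to Schmeidler [19]; see also Hildenbrand and Mertens [10], Artstein [1] and Olech [17]. The shortest earlier route known to us reduces it to Artstein's uniformly integrable version by the biting lemma or a similar decomposition [7, 18, 4]. That version is in turn obtained in three steps: one extracts a weak limit by the Dunford–Pettis theorem, locates it in the convex hull of the pointwise limit points, and removes the convex hull by the Lyapunov–Aumann theorem (see [12, Section 2.1]). Here the reduction and all three steps are replaced by one maximization over a compact subset of a Euclidean space.

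The closest relative of the Patching Lemma is Olech's lemma [16, 3], according to which convergence of the integrals to an *extreme* point of the closed set of integrals forces convergence of the integrands. Perturbing an extreme point along the kernel of a map of finite rank is the idea of Lindenstrauss [13]; see also Artstein [2]. The step that we have not met elsewhere is to adjoin $d$ polynomial moments, after which a single extreme point serves for an *arbitrary* $z$. The chattering construction is classical [20], and the weighted norm in Lemma 2.1 is Bielecki's [8]. Extra coordinates that record superlinear growth or the index of a term are familiar devices, notably from Balder's work. Our passage from the Fatou lemma to the control problem is a condensed form of the one in [6].

Inequalities, and positive and negative parts, are taken entrywise. Matrices carry the operator norm, and integrals without limits extend over $T$. Besides the usual convergence theorems and the contraction principle, we use two standard facts.

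*De la Vallée Poussin's criterion.* A family of functions $f$ on $T$ is uniformly integrable if and only if $\sup_f\int\Phi(|f|)<\infty$ for some nondecreasing $\Phi:[0,\infty)\to[0,\infty)$ with $\Phi(s)/s\to\infty$.

*Aumann's selection theorem* [11, Theorem 5.2]. Let $I\subset T$ be an interval and let $S\subset I\times\mathbb R^m$ be $\mathscr T\times\mathscr B(\mathbb R^m)$-measurable, with nonempty section at a.e. $t\in I$. Then there is a measurable $u$ with $(t,u(t))\in S$ a.e. in $I$.

## 2. MAIN RESULTS

*Proof of the Patching Lemma.* For $h\in\mathscr L_1(T;\mathbb R^d)$ put
$$Mh=\Big(\int h(t)\,dt,\ \int t\,h(t)\,dt,\ \dots,\ \int t^d h(t)\,dt\Big)\in(\mathbb R^d)^{d+1},$$
and let $K$ be the closure of $M(D)$. We first observe that
$$M\Big(\frac{g+h}2+\theta\,\frac{g-h}2\Big)\in K\qquad\text{for } g,h\in D\text{ and measurable }\theta:T\to[-1,1].\tag{2.1}$$
Indeed, let $\lambda=(1+\theta)/2$. Cut $T$ into $N$ equal intervals, take in each such interval $I$ a subinterval of length $\int_I\lambda$, and call the union of these subintervals $A_N$. The function $1_{A_N}-\lambda$ is bounded by $1$, and its integral over any interval is at most $2/N$ in modulus. So $\int(1_{A_N}-\lambda)\psi\to0$ for step functions $\psi$, and by density for all integrable $\psi$. Hence the points $M(h+1_{A_N}(g-h))\in M(D)$ converge to the point in (2.1).

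Let $K_z$ consist of the points of $K$ whose first block is $z$. Since $0\le\int t^rh\le\int h$ for $h\in D$, this set is nonempty and compact. Choose $x\in K_z$ of largest Euclidean norm. By the parallelogram law,
$$x+w\in K_z\ \text{ and }\ x-w\in K_z\quad\text{imply}\quad w=0.\tag{2.2}$$
Take $h_j\in D$ with $Mh_j\to x$. Then $\int h_j\to z$, so the nonnegative functions $h_j$ are bounded in $\mathscr L_1$. It suffices to show that $\{h_j\}$ is Cauchy in measure, for then a subsequence converges a.e.

Suppose it is not. Then there are a coordinate $i$, an $\varepsilon>0$ and indices $j_k,l_k\to\infty$ such that $e_k=(h_{j_k}-h_{l_k})/2$ satisfies
$$\mu\{|e_k^i|>\varepsilon\}>\varepsilon\qquad\text{for all }k.\tag{2.3}$$
Let $s_k=\operatorname{sign}e_k^i$. The real polynomials of degree at most $d$ form a space of dimension $d+1$, so one of them, $p_k$, satisfies
$$\int p_ks_ke_k=0\ \text{ in }\mathbb R^d,\qquad \max_T|p_k|=1.$$
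The vectors $w_k=M(p_ks_ke_k)$ are bounded and have first block $0$. Passing to a subsequence, we may assume that $w_k\to w$ and that $p_k$ converges uniformly to a polynomial $p\neq0$ of degree at most $d$. By (2.1) with $\theta=\pm p_ks_k$,
$$\tfrac12(Mh_{j_k}+Mh_{l_k})\pm w_k\in K.$$
Thus $x\pm w\in K_z$, and $w=0$ by (2.2).

Reading off the $i$th coordinate of each block of $w_k$, we get $\int t^rp_k|e_k^i|\to0$ for $r=0,\dots,d$. Therefore
$$\int p^2|e_k^i|=\int p\,p_k|e_k^i|+\int p\,(p-p_k)|e_k^i|\longrightarrow0.$$
As $p$ has only finitely many zeros, this contradicts (2.3). Q.E.D.

*Proof of the Fatou Lemma.* Choose $\Phi$ for $\{f_k^-\}$ by de la Vallée Poussin's criterion, and put
$$g_k=\big(f_k^+,\ f_k^-,\ \Phi(|f_k^-|),\ 1/k\big)\ge0.$$
The sequence $\{\int g_k\}$ is bounded, so it has a limit point $z=(z',z'',\zeta,0)$, and $z'-z''=\lim_k\int f_k$. The functions $t\mapsto g_{\nu(t)}(t)$, with $\nu:T\to\mathbb N$ measurable and of finite range, form a decomposable set. The Patching Lemma gives such functions $\nu_j$ for which $g_{\nu_j(t)}(t)$ converges a.e. and has integral tending to $z$. Write $F_j(t)=f_{\nu_j(t)}(t)$ and $f_*=\lim_jF_j$.

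The functions $1/\nu_j$ converge a.e. and their integrals tend to $0$. So $\nu_j\to\infty$ a.e., and $f_*(t)$ is a limit point of $\{f_k(t)\}$ for a.e. $t$. Since $\int\Phi(|F_j^-|)\to\zeta$, the sequence $\{F_j^-\}$ is uniformly integrable, and Vitali's theorem gives $\int f_*^-=z''$. The scalar Fatou lemma gives $\int f_*^+\le z'$. Hence $f_*$ is integrable and $\int f_*\le z'-z''$. Q.E.D.

We turn to the control system of [6].[^1] Let $\Delta=\{(t,\tau)\in T^2:t\ge\tau\}$. The data are subject to the following standing assumptions.

* The maps $t\mapsto a(t,\cdot)$ and $t\mapsto\bar a(t,\cdot)$ are continuous from $T$ into $\mathscr L_1(T;\mathbb R^{n\times n})$ and $\mathscr L_1(T;\mathbb R^{\bar n\times n})$, respectively. The kernel $b:\Delta\to\mathbb R^{n\times n}$ is continuous.
* The kernel $\bar b:T^2\to\mathbb R^{\bar n\times\bar n}$ is bounded and measurable. It is continuous and nonnegative on $\Delta$, and each $\bar b(\cdot,\tau)$ is continuous on $[0,\tau)$.
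* The functions $c:T\times\mathbb R^m\to\mathbb R^n$ and $\bar c:T\times\mathbb R^m\to(-\infty,+\infty]^{\bar n}$ are $\mathscr T\times\mathscr B(\mathbb R^m)$-measurable, and for a.e. $t$ the following set is closed:
$$Q(t)=\{(\xi,\bar\xi)\in\mathbb R^{n+\bar n}:\ \xi=c(t,u),\ \bar\xi\ge\bar c(t,u)\text{ for some }u\in\mathbb R^m\}.$$

A control parameter $\pi=(\alpha,\beta,v,\bar v,u)$ consists of an interval $[\alpha,\beta]\subset T$, vectors $v\in\mathbb R^n$ and $\bar v\in\mathbb R^{\bar n}$, and a measurable $u:[\alpha,\beta]\to\mathbb R^m$. Its state $(y_\pi,\bar y_\pi)$ is governed on $[\alpha,\beta]$ by
$$y(t)=\int_\alpha^ta(t,\tau)y(\tau)\,d\tau+\int_\alpha^tb(t,\tau)c(\tau,u(\tau))\,d\tau+b(t,\alpha)v,\tag{I$_1$}$$
$$\bar y(t)=\int_\alpha^t\bar a(t,\tau)y(\tau)\,d\tau+\int_\alpha^\beta\bar b(t,\tau)\bar c(\tau,u(\tau))\,d\tau+\bar b(t,\alpha)\bar v.\tag{I$_2$}$$

**LEMMA 2.1.** *There are continuous kernels $Y,\bar Y$ on $\Delta$ with the following property. Whenever $c(\cdot,u(\cdot))$ is integrable, equation* (I$_1$) *has exactly one continuous solution $y_\pi$, and*
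$$y_\pi(t)=\int_\alpha^tY(t,\tau)c(\tau,u(\tau))\,d\tau+Y(t,\alpha)v,\tag{2.4}$$
$$\int_\alpha^t\bar a(t,\tau)y_\pi(\tau)\,d\tau=\int_\alpha^t\bar Y(t,\tau)c(\tau,u(\tau))\,d\tau+\bar Y(t,\alpha)v.\tag{2.5}$$

*Proof.* Let $t\mapsto\kappa(t,\cdot)$ be continuous into $\mathscr L_1$ and let $Z$ be continuous on $\Delta$. Then
$$(\kappa*Z)(t,\tau)=\int_\tau^t\kappa(t,\sigma)Z(\sigma,\tau)\,d\sigma$$
is continuous on $\Delta$. Indeed, as $(t',\tau')\to(t,\tau)$, we have $\kappa(t',\cdot)\to\kappa(t,\cdot)$ in $\mathscr L_1$, while $1_{[\tau',t']}Z(\cdot,\tau')\to1_{[\tau,t]}Z(\cdot,\tau)$ boundedly a.e.

In particular, $\int_0^t|a(t,\sigma)|e^{-\rho(t-\sigma)}\,d\sigma$ is continuous in $t$. It decreases to $0$ as $\rho\to\infty$, so by Dini's theorem we can fix $\rho$ such that it is at most $1/2$ on $T$. Then $Z\mapsto b+a*Z$ is a contraction for the norm $\max_\Delta e^{-\rho t}|Z(t,\tau)|$. The same estimate shows that (I$_1$) has at most one continuous solution.

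Let $Y=b+a*Y$ be the fixed point, put $\bar Y=\bar a*Y$, and define the continuous function $y_\pi$ by (2.4). Fubini's theorem gives
$$\int_\alpha^t\kappa(t,\sigma)y_\pi(\sigma)\,d\sigma=\int_\alpha^t(\kappa*Y)(t,\tau)c(\tau,u(\tau))\,d\tau+(\kappa*Y)(t,\alpha)v.$$
For $\kappa=a$ this says that $y_\pi$ solves (I$_1$), and for $\kappa=\bar a$ it is (2.5). Q.E.D.

Once $y_\pi$ is known, (I$_2$) is an explicit formula for $\bar y_\pi$. If $\bar c(\cdot,u(\cdot))$ is integrable, $\bar y_\pi$ is finite and continuous by dominated convergence. If only $\bar c^+(\cdot,u(\cdot))$ is integrable, the formula still defines $\bar y_\pi(t)\in[-\infty,\infty)^{\bar n}$ at each $t$ for which $\bar b(t,\cdot)\ge0$ on $[\alpha,\beta]$, and in particular at $t=\beta$. We read it in this sense.

**THEOREM 2.2.** *Let $\pi_k=(\alpha_k,\beta_k,v_k,\bar v_k,u_k)$, $k\ge1$, be control parameters with $(\alpha_k,\beta_k,v_k,\bar v_k)\to(\alpha_0,\beta_0,v_0,\bar v_0)$. Let $c_k=c(\cdot,u_k(\cdot))$ and $\bar c_k=\bar c(\cdot,u_k(\cdot))$, extended by zero outside $[\alpha_k,\beta_k]$, and assume that*
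$$\{c_k\}\text{ and }\{\bar c_k^-\}\text{ are uniformly integrable},\qquad\sup_k\int|\bar c_k^+|<\infty.\tag{2.6}$$
*Then there is a parameter $\pi_*=(\alpha_0,\beta_0,v_0,\bar v_0,u_*)$, with $c(\cdot,u_*(\cdot))$ and $\bar c^+(\cdot,u_*(\cdot))$ integrable, such that along a subsequence*
$$\lim_k\big(y_{\pi_k}(\alpha_k),y_{\pi_k}(\beta_k)\big)=\big(y_{\pi_*}(\alpha_0),y_{\pi_*}(\beta_0)\big),\tag{2.7}$$
$$\lim_k\bar y_{\pi_k}(\beta_k)\ge\bar y_{\pi_*}(\beta_0).\tag{2.8}$$
*If $\bar b\ge0$ on all of $T^2$, then $\pi_*$ and the subsequence can be chosen so that also*
$$\lim_k\bar y_{\pi_k}(\alpha_k)\ge\bar y_{\pi_*}(\alpha_0).\tag{2.9}$$

*Proof.* Since $y_\pi(\alpha)=b(\alpha,\alpha)v$, the first half of (2.7) holds for any $u_*$. We treat the case in which $\bar b\ge0$ on $T^2$; in the other case, delete the last block row of $E$ and $G_k$ below. For $k\ge0$ and $\tau\in[\alpha_k,\beta_k]$ put
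$$E(\pi)=\begin{pmatrix}y_\pi(\beta)\\-y_\pi(\beta)\\\bar y_\pi(\beta)\\\bar y_\pi(\alpha)\end{pmatrix},\qquad G_k(\tau)=\begin{pmatrix}Y(\beta_k,\tau)&0\\-Y(\beta_k,\tau)&0\\\bar Y(\beta_k,\tau)&\bar b(\beta_k,\tau)\\0&\bar b(\alpha_k,\tau)\end{pmatrix},$$
and let $G_k=0$ outside $[\alpha_k,\beta_k]$. The remaining assertions amount to $E(\pi_*)\le\lim_kE(\pi_k)$.

The matrices $G_k$ are uniformly bounded, and their second block column is nonnegative. By the continuity properties of the kernels, $G_k(\tau)\to G_0(\tau)$ for $\tau\ne\alpha_0,\beta_0$. The vectors $r_k=G_k(\alpha_k)(v_k,\bar v_k)$ involve only values of the kernels on $\Delta$, so $r_k\to r_0$. With $q_k=(c_k,\bar c_k)$, Lemma 2.1 and (I$_2$) give
$$E(\pi_k)=\int G_kq_k+r_k.\tag{2.10}$$

By (2.6), the functions $f_k=(G_kq_k,\ q_k)$ are bounded in $\mathscr L_1$. Their negative parts are uniformly integrable, because $G_kq_k\ge G_k(c_k,-\bar c_k^-)$. Pass to a subsequence along which $\int f_k$ converges, and apply the Fatou Lemma. Since $G_k\to G_0$ a.e., the resulting function has the form $f_*=(G_0q_*,\ q_*)$, with $q_*=(c_*,\bar c_*)$ integrable. By (2.10),
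$$\int G_0q_*+r_0\le\lim_kE(\pi_k).\tag{2.11}$$

For a.e. $\tau\in(\alpha_0,\beta_0)$, the points $q_k(\tau)$ eventually lie in the closed set $Q(\tau)$, so their limit point $q_*(\tau)$ lies there too. Thus the measurable set
$$\{(\tau,u)\in[\alpha_0,\beta_0]\times\mathbb R^m:\ c(\tau,u)=c_*(\tau),\ \bar c(\tau,u)\le\bar c_*(\tau)\}$$
has nonempty section at a.e. $\tau\in[\alpha_0,\beta_0]$. Let $u_*$ be a measurable selection, given by Aumann's theorem. Then $c(\cdot,u_*(\cdot))$ and $\bar c^+(\cdot,u_*(\cdot))$ are integrable. Using Lemma 2.1 and the sign of the second block column of $G_0$, we obtain
$$E(\pi_*)=\int_{\alpha_0}^{\beta_0}G_0(\tau)\big(c(\tau,u_*(\tau)),\bar c(\tau,u_*(\tau))\big)\,d\tau+r_0\le\int G_0q_*+r_0.$$
Together with (2.11), this proves the theorem. Q.E.D.

Theorem 2.2 departs from the wording of [6, Theorem 2.2] in two respects, and the next two remarks show that the original wording fails in both. In each example $n=\bar n=m=1$, $a=\bar a=0$, $b=1$ on $\Delta$, $[\alpha_k,\beta_k]=T$ and $v_k=\bar v_k=0$.

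*Remark* 2.3. In [6], inequality (2.9) is asserted with $\bar b\ge0$ on $\Delta$ only. Take $\bar b=1$ on $\Delta$ and $\bar b=-1$ elsewhere, and let $c=0$, $\bar c(t,u)=u^2/(1+u^2)$ and $u_k\equiv k$. Then $Q(t)=\{0\}\times[0,\infty)$ is closed and (2.6) holds. However, $\bar y_{\pi_k}(0)\to-1$, whereas every control on $T$ gives $\bar y(0)>-1$. So (2.9) fails. Our additional sign condition is automatic when $\bar b$ vanishes off $\Delta$, as it does for differential equations and in the corollaries of [6].

*Remark* 2.4. In [6], states are finite continuous functions by definition. Take $\bar b=1_\Delta$, $c(t,u)=|u|$ and $u_k\equiv1/k$. Let $\bar c(t,0)=-1/t$ for $t>0$, and $\bar c=0$ otherwise. For $t>0$ the set
$$Q(t)=[0,\infty)^2\cup\big(\{0\}\times[-1/t,\infty)\big)$$
is closed, and (2.6) holds. Now (2.7) forces $u_*=0$ a.e., so that $\bar y_{\pi_*}(1)=-\infty$. This value must therefore be admitted. It does not occur when $\bar c^-(\cdot,u_*(\cdot))$ is integrable.

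Neither point affects the application to the Mayer problem [6, Corollary 2.9]. Let $\Pi_0$ be the set of all control parameters whose part $(\alpha,\beta,v,\bar v)$ lies in a given nonempty compact set.

**COROLLARY 2.5.** *Assume that* (2.6) *holds with $\{\pi_k\}$ replaced by the whole family $\Pi_0$. Let $\varphi$ be a lower semicontinuous function with values in $(-\infty,+\infty]$, nondecreasing in its last $\bar n$ variables. Then $J(\pi)=\varphi(\alpha,\beta,v,\bar v,y_\pi(\beta),\bar y_\pi(\beta))$ attains its infimum on $\Pi_0$.*

*Proof.* Take a minimizing sequence for which $(\alpha_k,\beta_k,v_k,\bar v_k)$ converges, and apply Theorem 2.2. The resulting $\pi_*$ belongs to $\Pi_0$, so its state is finite. By (2.7), (2.8) and the two properties of $\varphi$, we have $J(\pi_*)\le\inf_{\Pi_0}J$. Q.E.D.

## 3. EPILOGUE

The proof of the Patching Lemma comes down to a count of dimensions. Keeping the integral fixed imposes $d$ linear conditions, so some nonzero polynomial of degree at most $d$ can always modulate the difference of two approximants. Extremality of the moments then forces that difference to be small wherever the polynomial is not, and a nonzero polynomial vanishes only on a finite set. Unboundedness of the integrands, which is the source of difficulty with singular components, needs no separate treatment in this argument. We have proved the Fatou lemma only on the unit interval, since this is all that the control problem requires; the version in [5] holds on any finite measure space.

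[^1]: The sizes of $\bar a$, $\bar b$ and $\bar v$ are those dictated by (I$_2$). In [6] the kernels $a,\bar a,b$ are set equal to zero off $\Delta$; those values never enter the equations.
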